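\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathsf X}

\begin{document}

\title{The Cost of Repairing a Bernoulli\\ Group Testing Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernoulli designs for nonadaptive noiseless group testing with $k=\Theta(n^\theta)$ defectives are known to be suboptimal when $\theta>1/3$. We ask how many tests must be appended to such a design to make it work, if the new tests may depend on the design but not on any outcome. For fixed $\theta\in(0,1)$, and away from the boundaries between three regimes, we give matching achievability and converse results. The answer is zero, or $k^{\gamma+o(1)}$ for an explicit $\gamma<1$, or asymptotic to an explicit multiple of $k\ln k$. We also find the capacity of Bernoulli testing with $k^\gamma$ appended tests. As $\gamma\to1$ it rises to the capacity of unrestricted nonadaptive testing, so $o(k)$ tests close the whole gap. Yet for $\theta\ge0.359$ it does not move until $\gamma$ exceeds $(\ee-1)\ln\frac{\ee}{\ee-1}\approx0.788$. Finally, a single appended test improves the rate of the COMP algorithm precisely when $\theta$ is below a constant close to $0.212$.
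\end{abstract}

\section{Main result}

Among $n$ items there is a uniformly random set $\K$ of $k$ defectives, where $k$ is known. A test is a set of items; it is positive if it meets $\K$ and negative otherwise. All tests are fixed before any is carried out, and we wish to identify $\K$ with error probability tending to $0$. Throughout, $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. We write $h$ for the binary entropy in bits, $\simeq$ for asymptotic equivalence, and
\[ \sigma=\frac{1-\theta}{\theta\ln2}, \quad\text{so that}\quad \log_2\binom nk\simeq\sigma k\ln k . \]
The rate of a design is $\log_2\binom nk$ divided by its number of tests. A design with $\tau k\ln k$ tests thus has limiting rate $\sigma/\tau$.

In a Bernoulli design, the events that a given item lies in a given test are independent, with a common probability $p$. We say the design has \emph{parameter} $\nu$ if $(1-p)^k\to\ee^{-\nu}$. Scarlett and Cevher \cite{sc} (achievability) and Aldridge \cite{ald} (converse) showed that the capacity of these designs is
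\begin{equation}\label{bern}
 C(\theta)=\max_{\nu>0}\min\big\{\sigma\nu\ee^{-\nu},\,h(\ee^{-\nu})\big\}.
\end{equation}
Over all nonadaptive designs, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{coja1,coja2} showed that the capacity is
\begin{equation}\label{opt}
 C_{\mathrm{opt}}(\theta)=\min\big\{\sigma(\ln2)^2,\,1\big\},
\end{equation}
which is strictly larger when $\theta>1/3$.

This suggests that a Bernoulli design run at a rate between \eqref{bern} and \eqref{opt} is short of $\Theta(k\ln k)$ tests. But that is the number of further \emph{Bernoulli} tests it needs. Suppose that we draw a Bernoulli design $\X$, look at it, and append tests of our own choosing. How many do we need?

We call a list of appended tests a \emph{repair}. It may depend in any way on $\X$ and on independent randomness, but not on $\K$ or the outcomes, so the repaired design is still nonadaptive. We say a repair \emph{succeeds} if the smallest satisfying set (SSS) algorithm has error probability tending to $0$, and \emph{fails} if every detection algorithm has error probability tending to $1$. Write
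\begin{gather*}
 \Lambda(\nu)=-\ln(1-\ee^{-\nu}),\qquad \phi(s)=s\ln s-s+1,\\
 a(s)=\nu\phi(s),\qquad b(s)=\nu\big(\phi(s)+s\Lambda(\nu)\big).
\end{gather*}

\begin{theorem}\label{main}
Fix $\theta\in(0,1)$ and $\nu,\tau,\delta>0$. Consider a Bernoulli design with parameter $\nu$ and $T\simeq\tau k\ln k$ tests, and let
\[ A=\sigma-\tau h(\ee^{-\nu}),\qquad B=\frac{1-\tau\nu\Lambda(\nu)}{(\ln2)^2}. \]
\begin{enumerate}
\item If $A<0$ and $\tau\nu\ee^{-\nu}>1$, the empty repair succeeds.
\item If $A<0$ and $\tau\nu\ee^{-\nu}<1<\tau\nu\Lambda(\nu)$, let $s^*$ be the solution of $\tau b(s)=1$ in $(1-\ee^{-\nu},1)$, and let
\[ \gamma^*=1-\tau a(s^*)\in(0,1). \]
Some repair of at most $k^{\gamma^*+\delta}$ tests succeeds, and every repair of at most $k^{\gamma^*-\delta}$ tests fails.
\item If $D=\max\{A,B\}>0$, some repair of at most $(1+\delta)Dk\ln k$ tests succeeds, and every repair of at most $(1-\delta)Dk\ln k$ tests fails.
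\end{enumerate}
\end{theorem}

Part 1 is the result of \cite{sc}, included to complete the picture. The heart of the theorem is part 2. It has a discontinuity: as $\tau\nu\ee^{-\nu}$ rises to $1$, the exponent $\gamma^*$ tends not to $0$ but to
\[ g(\nu)=(\ee^\nu-1)\Lambda(\nu). \]
Just above the threshold rate only a few defectives cause trouble. However, they are hidden among about $k^{g(\nu)}$ defectives that look equally vulnerable beforehand, and a repair must provide for all of these.

We can also let $p$ vary and ask for the best rate. For $\gamma\in[0,1)$, let $C(\theta,\gamma)$ be the supremum of the rates achievable by a Bernoulli design, with any $p=p(n)$, together with a repair of at most $k^\gamma$ tests. For $\lambda\in(0,1]$, put
\begin{equation}\label{F}
 F(\nu,\lambda)=\min_{0<s\le1}\max\big\{b(s),\,a(s)/\lambda\big\}.
\end{equation}

\begin{theorem}\label{cap}
For $\theta\in(0,1)$ and $\gamma\in[0,1)$,
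\[ C(\theta,\gamma)=\max_{\nu>0}\min\big\{\sigma F(\nu,1-\gamma),\,h(\ee^{-\nu})\big\}. \]
This is achieved by the SSS algorithm, and for $\theta\ge1/2$ by the DD algorithm. If the COMP algorithm must be used, the supremum of the achievable rates is instead
\begin{equation}\label{comp}
 \frac{1-\theta}{\ln2}\,\max_{\nu>0}F\big(\nu,(1-\gamma)\theta\big).
\end{equation}
\end{theorem}

It is well understood that Bernoulli designs suffer from items that happen to lie in too few tests. The established remedy is to use a different design, with near-constant tests per item \cite{jas,coja1}. Scarlett \cite{scarlett} does follow a Bernoulli design with $o(k\ln k)$ further tests, reaching rate $1$, but those tests are chosen after seeing outcomes. Our treatment of a few bad items is in the spirit of Gallager's expurgation \cite{gallager}, except that items cannot be thrown away and so must be paid for. We know of no earlier work on the cost of a nonadaptive repair.

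The proof has four ingredients:
\begin{enumerate}
\item a repair built from the number of tests containing each item (Subsection \ref{build});
\item the typicality bound of \cite{ald} (Subsection \ref{typ});
\item a new converse for short repairs, showing that no other feature of the design improves the exponent (Subsection \ref{short});
\item a converse for long repairs, which adapts the argument of \cite{coja2} (Subsection \ref{long}).
\end{enumerate}

In Section \ref{cors} we draw the following consequences.
\begin{itemize}
\item Every rate below the optimum \eqref{opt} is achieved by a Bernoulli design with $o(k)$ appended tests.
\item For $\theta>1/3$, the capacity stays at \eqref{bern} until $\gamma$ passes a critical value. This value exceeds $\ln2$, and equals $g(1)\approx0.788$ when $\theta\ge0.359$.
\item One appended test improves the rate of COMP if and only if $\theta<1-g(1)$.
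\item Looking at the design is essential. In part 2 of Theorem \ref{main}, a repair independent of $\X$ needs $\Omega(k\ln k)$ tests.
\end{itemize}

\section{Notation and algorithms}

\subsection{Group testing notation}

We write $L=\ln k$, and note that $\ln n=O(L)$. An event holds \emph{whp} if its probability tends to $1$. The \emph{column} of an item is the set of tests containing it, and its \emph{weight} is the size of its column. In a Bernoulli design with parameter $\nu\in(0,\infty)$ we have $kp\to\nu$. If there are $O(kL)$ tests, then whp every weight is $O(L)$, by the Chernoff and union bounds.

A \emph{solo test} for an item $i$ is a test that contains $i$ and no defective other than $i$. For a nondefective, this is simply a negative test containing it. An item is \emph{masked} if it has no solo test.

Very large tests are of no use. Suppose $k$ defectives are chosen uniformly from $N$ items, and call a test \emph{large} if it contains more than $(N/k)L^2$ of the items, and \emph{small} otherwise. If a test has fewer than two defectives, then one of its two halves has none. So for a fixed large test,
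\begin{equation}\label{large}
 \PP(\text{fewer than two defectives})\le2\ee^{-L^2/3}.
\end{equation}
Hence, among $O(kL)$ tests, whp no large test is solo for any item.

\subsection{The algorithms}

A set of items is \emph{satisfying} if it would have produced the observed outcomes. The SSS algorithm returns a smallest satisfying set. The COMP algorithm \cite{chan} returns all items lying in no negative test, so it is correct exactly when no nondefective is masked. The DD algorithm \cite{abj} returns each item that is the only member of the COMP set in some positive test.

Given the design and outcomes, $\K$ is uniform over the satisfying sets of size $k$. Exchanging a masked defective for a masked nondefective gives another such set. Therefore:
\begin{quote}
($*$) If whp there is a masked defective, and the number of masked nondefectives tends to infinity in probability, then every algorithm has error probability tending to $1$.
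\end{quote}
This is the observation on which the converse of \cite{ald} rests.

\subsection{The functions $g$ and $F$}

Expanding the logarithm gives
\[ g(x)=1-\sum_{j\ge1}\frac{\ee^{-jx}}{j(j+1)} . \]
So $g$ is increasing and strictly concave with $g(0)=0$, and $g(x)/x$ is strictly decreasing. Direct calculation gives
\begin{align}
 h(\ee^{-x})\ln2&=\ee^{-x}\big(x+g(x)\big),\label{hg}\\
 \frac{\mathrm d}{\mathrm dx}\ln\big(x\Lambda(x)\big)&=\frac1x-\frac1{g(x)}.\label{psi}
\end{align}
Since $g(\ln2)=\ln2$, the function $x\Lambda(x)$ increases to a maximum of $(\ln2)^2$ at $x=\ln2$, and then decreases.

Write $q=1-\ee^{-\nu}$. On $(0,1]$, the function $a$ decreases to $a(1)=0$. The function $b$ is strictly convex, with its minimum at $q$ and with $b(1)=\nu\Lambda(\nu)$. Also
\[ b(q)=\nu\ee^{-\nu},\qquad a(q)=\nu\ee^{-\nu}\big(1-g(\nu)\big). \]
Thus there are two cases in \eqref{F}.
\begin{itemize}
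\item[(F1)] If $\lambda\ge1-g(\nu)$, the minimum is at $s=q$, and $F(\nu,\lambda)=\nu\ee^{-\nu}$.
\item[(F2)] If $\lambda<1-g(\nu)$, the minimum is at some $s\in(q,1)$, and $F(\nu,\lambda)=b(s)=a(s)/\lambda>\nu\ee^{-\nu}$.
\end{itemize}
The function $F$ is continuous, and increases to $\nu\Lambda(\nu)$ as $\lambda\to0$.

\section{Proof of main result}

\subsection{Outline of proof}

Take a Bernoulli design with $\tau kL$ tests, and $s<1$. An item has $s$ times the average weight with probability about $k^{-\tau a(s)}$. It has that weight and is masked with probability about $k^{-\tau b(s)}$. In part 2 of Theorem \ref{main}, therefore, $s^*$ marks the largest weight at which we expect to see masked defectives, and about $k^{\gamma^*}$ defectives are that light.

To repair the design, we run a separate small design on the light items. For the converse, we show that a shorter repair reaches only a small fraction of the items with weight just below this level. We then show that it cannot aim at those that will turn out to be masked. The pieces are put together in Subsection \ref{finish}.

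\subsection{Constructing the repair}\label{build}

For part 3 we shall append a second Bernoulli design before repairing. So in this subsection the starting design has one or two independent Bernoulli \emph{layers}. Layer $j$ has parameter $\nu_j$, inclusion probability $p_j$, and $T_j\simeq\tau_jkL$ tests, with $\nu_j,\tau_j>0$ fixed. We write $q_j$, $a_j$, $b_j$ for its versions of $q$, $a$, $b$.

The first lemma is a union bound of the kind used in \cite{sc,coja1}.

\begin{lemma}\label{swap}
Suppose $\sum_j\tau_jh(\ee^{-\nu_j})>\sigma$, and fix $\delta>0$. Then whp there is no satisfying set $\K'\ne\K$ of size $k$ such that every item of $\K\setminus\K'$ has at least $\delta L$ solo tests.
\end{lemma}

\begin{IEEEproof}
Condition on $\K$ and the columns of the defectives. Write $\J=\K\setminus\K'$ and $\J'=\K'\setminus\K$, both of size $\ell\ge1$. Call a test \emph{private} to $\J$ if it meets $\J$ but not $\K\setminus\J$. For $\K'$ to be satisfying, $\J'$ must avoid every negative test and meet every test private to $\J$. There are at most $(\ee k/\ell)^\ell(\ee n/\ell)^\ell$ pairs $(\J,\J')$.

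First let $\ell\le\xi k$, for a small constant $\xi>0$. If every item of $\J$ has $\delta L$ solo tests, there are at least $\delta L\ell$ private tests. The set $\J'$ meets each of them independently with probability at most $c\ell/k$, where $c=2\max_j\nu_j$. So the expected number of offending sets with this $\ell$ is at most
\[ \left(\frac nk(\ee c)^2\Big(\frac{c\ell}k\Big)^{\delta L-2}\right)^{\ell}. \]
For $\xi$ small enough and $n$ large, this is at most $k^{-\ell}$, and the sum over $\ell$ tends to $0$.

Now let $\ell=xk$ with $\xi<x\le1$. We apply Hoeffding's inequality, with a union bound over the $2^k$ choices of $\J$, noting that $T_j/k\to\infty$. Whp, uniformly in $\J$, layer $j$ has $(\ee^{-\nu_j}+o(1))T_j$ negative tests and
\[ \big(\ee^{-\nu_j}(\ee^{\nu_jx}-1)+o(1)\big)T_j \]
private tests. The set $\J'$ avoids each test of this layer with probability $\ee^{-\nu_jx}+o(1)$. So $\K'$ is satisfying with probability at most
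\[ \exp\Big(-kL\sum_j\tau_j\ee^{-\nu_j}\big(\nu_jx+g(\nu_jx)\big)+o(kL)\Big). \]
Concavity gives $g(\nu_jx)\ge xg(\nu_j)$, so by \eqref{hg} this is at most $2^{-xkL\sum_j\tau_jh(\ee^{-\nu_j})+o(kL)}$. There are at most $2^{x\sigma kL+o(kL)}$ pairs, and the union bound finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{repair}
Fix $s$ with $\max_jq_j\le s<1$, and let
\[ \alpha=\min_j\tau_ja_j(s),\qquad \beta=\sum_j\tau_jb_j(s). \]
For any $\gamma>\max\{0,1-\alpha\}$, there is a repair of at most $k^\gamma$ tests such that whp:
\begin{enumerate}
\item SSS is correct, if $\beta>1$ and $\sum_j\tau_jh(\ee^{-\nu_j})>\sigma$;
\item COMP is correct, if $\beta>1/\theta$;
\item DD is correct, if there is one layer and $\beta>\max\{1,(1-\theta)/\theta\}$.
\end{enumerate}
If $\alpha>1$, one appended test is enough. If there is one layer and $s=q_1$, none is needed.
\end{lemma}

\begin{IEEEproof}
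Let $\mu_j=T_jp_j\simeq\tau_j\nu_jL$. Call an item \emph{light} if its weight in some layer $j$ is below $s\mu_j$, and \emph{heavy} otherwise. By the Chernoff bound, an item is light with probability at most $k^{-\alpha+o(1)}$.

\emph{Light items.} Choose $\gamma'$ with $\max\{0,1-\alpha\}<\gamma'<\gamma$, and put $\kappa=k^{\gamma'}$. Whp there are at most $\kappa$ light defectives. Append $\lceil8\kappa\ln n\rceil$ tests, each containing each light item independently with probability $1/\kappa$, and containing no heavy item. Each of these tests is solo for a given light item with probability at least
\[ \kappa^{-1}(1-1/\kappa)^\kappa\ge1/(4\kappa). \]
By the union bound, whp every light item has an appended solo test. If $\alpha>1$, then whp no light item is defective, and one test containing all the light items has the same effect.

It follows that every light nondefective lies in a negative test. Also, every light defective lies in a positive test whose other members all lie in negative tests. So every satisfying set, and the output of DD, agrees with $\K$ on the light items.

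\emph{Heavy items.} Fix $\K$ and an item $i$. Let $W_j$ be its weight in layer $j$, and let $V$ be its total number of solo tests in the layers. Each test of layer $j$ contains $i$ with probability $p_j$ and, independently, contains another defective with probability $q_j+o(1)$. For fixed $\delta\in(0,1)$ and $y_j=s/q_j\ge1$, we get
\[ \EE\Big[\delta^V\prod_jy_j^{W_j}\Big]\le\exp\sum_j\mu_j\big(s+y_j\delta-1+o(1)\big). \]
If $i$ is heavy and $V<\delta L$, the random variable on the left is at least $\delta^{\delta L}\prod_jy_j^{s\mu_j}$. Further, $\nu_j(s\ln y_j-s+1)=b_j(s)$. So by Markov's inequality, for any $\epsilon>0$ we can choose $\delta>0$ such that, for $n$ large,
\begin{equation}\label{heavy}
 \PP(i\text{ is heavy and }V<\delta L)\le k^{-\beta+\epsilon}.
\end{equation}
With one layer and $s=q_1$ we have $y_1=1$, so \eqref{heavy} holds with no condition on the weight. In that case we declare all items heavy and append nothing.

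Part 2 follows from \eqref{heavy} by a union bound over the nondefectives. If $\beta>1$, a union bound over $\K$ shows that whp every heavy defective has at least $\delta L$ solo tests in the layers.

For part 1, suppose $\K'\ne\K$ is satisfying, with $|\K'|\le k$. Then $\K\setminus\K'$ is nonempty and consists of heavy defectives. These have solo tests, so $\K'$ must contain a nondefective. Adding defectives to $\K'$ until it has size $k$ gives a set ruled out by Lemma \ref{swap}. Hence whp $\K$ is the unique smallest satisfying set.

For part 3, let $S$ be the set of Bernoulli tests containing a heavy nondefective that is masked in the layer. As $\beta>1/\theta-1$, \eqref{heavy} and the bound on weights give $|S|\le k^{1-\eta}$ whp, for some constant $\eta>0$. Given the columns of the defectives, the law of $S$ is invariant under permutations of the positive tests, of which whp there are more than $k$. Conditional also on $|S|$, a given $\lceil\delta L\rceil$ positive tests therefore all lie in $S$ with probability at most $k^{-\eta\delta L}=o(1/k)$. So whp every heavy defective has a solo test outside $S$, and DD finds it.
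\end{IEEEproof}

\subsection{Typicality converse}\label{typ}

\begin{lemma}\label{typlem}
Consider a Bernoulli design with parameter $\nu\in[0,\infty]$ and $T\simeq\tau kL$ tests. A repair of $M$ tests fails if
\[ \tau h(\ee^{-\nu})+\limsup\frac M{kL}<\sigma . \]
\end{lemma}

\begin{IEEEproof}
As in \cite{ald}, the number of negative Bernoulli tests is binomial, so whp the Bernoulli outcomes lie in a fixed set of at most $2^{T(h(\ee^{-\nu})+o(1))}$ vectors. The repair has at most $2^M$ outcomes. For any fixed design, an algorithm can therefore return only $o\big(\binom nk\big)$ different sets on such outcomes.
\end{IEEEproof}

\subsection{Converse for short repairs}\label{short}

\begin{lemma}\label{shortlem}
Consider a Bernoulli design $\X$ with parameter $\nu\in(0,\infty)$ and $T\simeq\tau kL$ tests, where $\tau>0$. Fix $s\in(0,1)$ and $\gamma\ge0$ with $\tau a(s)<1-\gamma$. After any repair of at most $k^\gamma$ tests:
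\begin{enumerate}
\item if $\tau b(s)<1/\theta$, whp $k^{\Omega(1)}$ nondefectives are masked;
\item if $\tau b(s)<1$, whp $k^{\Omega(1)}$ defectives are masked.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $d=\lfloor sTp\rfloor$, and let $w$ be the probability that an item has weight $d$ in $\X$. By Stirling's formula,
\[ w=k^{-\tau a(s)+o(1)},\qquad wq^d=k^{-\tau b(s)+o(1)} . \]
Put $\epsilon=1-\gamma-\tau a(s)>0$. Call an item \emph{critical} if, in $\X$, it has weight $d$ and is masked.

\emph{Step 1: there are many critical items.} Set aside $\lceil k/L\rceil$ defectives, and reveal the columns of the other defectives. Whp these columns cover $T'=(q+o(1))T$ tests. Each unrevealed column independently consists of exactly $d$ of these $T'$ tests with probability
\[ w\binom{T'}d\Big/\binom Td=wq^dk^{o(1)}, \]
and its item is then critical. By the Chernoff bound, whp there are at least $nwq^dk^{-o(1)}$ critical nondefectives in case 1, and at least $kwq^dk^{-o(1)}$ critical defectives in case 2. Both quantities are $k^{\Omega(1)}$.

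\emph{Step 2: the repair reaches few items.} Let $Z$ be the set of items lying in some small appended test, taking $N=n$ in the definition of small. By \eqref{large}, whp every critical item outside $Z$ is still masked after the repair. Moreover, $Z$ is determined by the repaired design, and
\begin{equation}\label{Z}
 |Z|\le k^\gamma(n/k)L^2=nw\,k^{-\epsilon+o(1)} .
\end{equation}

\emph{Step 3: the repair cannot aim.} For an item $i$ of weight $d$, let $\pi_i$ be the probability, given $\X$, that a uniformly random set of $k$ other items meets every test of $\X$ containing $i$. For items of other weights, let $\pi_i=0$. The set $\K$ is independent of the repaired design. So, given that design, $i$ is a critical nondefective with probability at most $\pi_i$, and a critical defective with probability at most $(k/n)\pi_i$.

Now $\EE\pi_i^2$ is the probability that $i$ has weight $d$ and that two independent random $k$-sets of other items both meet all its tests. The two sets share at least $k/L$ items with probability at most
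\[ \big(\ee Lk/(n-1)\big)^{k/L}, \]
which is smaller than any fixed power of $1/n$. Otherwise their union has size $(2-o(1))k$, and a test meets both sets with probability
\[ 1-2\ee^{-\nu}+\ee^{-2\nu}+o(1)=q^2+o(1). \]
Given the two sets, these events are independent across tests, and independent of the column of $i$. As $d=O(L)$, we get $\EE\pi_i^2\le wq^{2d}k^{o(1)}$. The Cauchy--Schwarz inequality and \eqref{Z} now give
\begin{align*}
 \EE\sum_{i\in Z}\pi_i
 &\le\big(nw\,k^{-\epsilon+o(1)}\big)^{1/2}\Big(\sum_{i=1}^n\EE\pi_i^2\Big)^{1/2}\\
 &\le nwq^d\,k^{-\epsilon/2+o(1)} .
\end{align*}
By Markov's inequality, whp $Z$ contains at most $nwq^dk^{-\epsilon/4}$ critical nondefectives and at most $kwq^dk^{-\epsilon/4}$ critical defectives. These are vanishing fractions of the numbers found in Step 1.
\end{IEEEproof}

\subsection{Converse for long repairs}\label{long}

Here we follow \cite{coja2}, passing to a denser subproblem and finding items that are masked independently. The use of a correlation inequality for masking goes back to \cite{mt,linear}. The only change is that the Bernoulli tests are charged at their own rate.

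\begin{lemma}\label{longlem}
Consider a Bernoulli design with parameter $\nu\in(0,\infty)$, which is either empty or has $T=\Theta(kL)$ tests, and any repair of $M$ tests. Suppose that
\[ \nu\Lambda(\nu)T+(\ln2)^2M\le(\beta+o(1))kL \]
for a constant $\beta\in[0,1)$, and fix $\epsilon\in(0,1-\beta)$. Then whp at least $k^{1-\beta-\epsilon}$ defectives and at least $k^{1-\beta-\epsilon}$ nondefectives are masked.
\end{lemma}

\begin{IEEEproof}
Fix $0<\eta<\min\{\epsilon/3,1/\theta-1\}$. Generate $\K$ by choosing a uniformly random set $\G$ of $N=\lceil k^{1+\eta}\rceil$ items, giving these independent uniform labels $u_i\in[0,1]$, and taking the $k$ items with the smallest labels. Condition on $\G$ and the repaired design, and restrict all tests to $\G$. By \eqref{large}, we may ignore the large tests.

The small tests have total size $O(NL^3)$. So only $O(N/L^3)$ items lie in more than $L^6$ of them. Let $\G_0$ consist of the other items of $\G$, and let $n_t$ be the number of items of $\G_0$ in test $t$. Whp every Bernoulli test has $(1+o(1))Np$ items of $\G$, and every Bernoulli weight is $O(L)$. The removed items therefore account for $O(N/L^2)$ Bernoulli incidences, and all but $o(T)$ of the Bernoulli tests have $n_t\simeq Np$.

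Let $\G_1$ consist of the items of $\G_0$ that lie in no small test with $n_t\le L$. This discards $O(kL^2)$ items, so $|\G_1|\simeq N$.

Put $u_\pm=(1\pm1/L)k/N$. Whp all items with labels below $u_-$ are defective, and all items with labels above $u_+$ are not. For $i\in\G_1$, let $E_i$ be the event that every small test containing $i$ contains another item of $\G_0$ with label below $u_-$. This is an intersection of events that are decreasing in the labels. With $x_t=(n_t-1)u_-$, Harris's inequality \cite{harris} gives
\[ -\ln\PP(E_i)\le\sum_{t\ni i}\Lambda(x_t), \]
where the sum is over small tests.

For $n_t>L$, we have $n_t\simeq x_tN/k$. For every test $x_t\Lambda(x_t)\le(\ln2)^2$, and for all but $o(T)$ Bernoulli tests $x_t=\nu+o(1)$. Summing over $i$, we obtain
\begin{align*}
 \sum_{i\in\G_1}-\ln\PP(E_i)
 &\le(1+o(1))\frac Nk\sum_{t:\,n_t>L}x_t\Lambda(x_t)\\
 &\le(\beta+o(1))NL .
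\end{align*}
By Markov's inequality, $\Omega(N)$ items have $\PP(E_i)\ge k^{-\beta-\eta}$.

For $i\in\G_0$, let $\Gamma_i$ consist of $i$ and the items of $\G_0$ sharing a small test with it. Each $\Gamma_i$ has at most $k^{\eta+o(1)}$ members, so it meets at most $k^{2\eta+o(1)}$ others. Choosing greedily, we find $Nk^{-2\eta-o(1)}$ items with $\PP(E_i)\ge k^{-\beta-\eta}$ whose sets $\Gamma_i$ are disjoint.

For these items, the pairs $(E_i,u_i)$ are independent, and $E_i$ is independent of $u_i$. By the Chernoff bound, whp at least $k^{1-\beta-3\eta-o(1)}$ of them have both $E_i$ and $u_i<u_-$. At least as many have both $E_i$ and $u_i>u_+$. These are the required masked items.
\end{IEEEproof}

\subsection{Completing the proofs}\label{finish}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Part 1 is Lemma \ref{repair} with $s=q$.

In part 2, $s^*$ exists because $b$ increases from $\nu\ee^{-\nu}$ to $\nu\Lambda(\nu)$ on $[q,1]$. Also $\gamma^*=\tau\nu\Lambda(\nu)s^*\in(0,1)$, and we may assume $\delta<\gamma^*$. For $s$ slightly above $s^*$, we have $\tau b(s)>1$ and $1-\tau a(s)<\gamma^*+\delta$, so Lemma \ref{repair} gives a successful repair. For $s$ slightly below $s^*$, we have $\tau b(s)<1$ and $\tau a(s)<1-(\gamma^*-\delta)$, so Lemma \ref{shortlem} and ($*$) give the converse.

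In part 3, the converse follows from Lemma \ref{typlem} if $D=A$, and from Lemma \ref{longlem} and ($*$) if $D=B$. For achievability, append a second Bernoulli layer with $\nu_2=\ln2$ and $\tau_2=(1+\delta/2)D$. Then
\[ \tau h(\ee^{-\nu})+\tau_2>\sigma,\qquad \tau\nu\Lambda(\nu)+\tau_2(\ln2)^2>1 . \]
For $s<1$ close enough to $1$, Lemma \ref{repair} applies with $\beta>1$ and $\alpha>0$. It completes the repair with $o(k)$ further tests.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{cap}]
The repair has $o(k)$ tests, so rate $R$ corresponds to $\tau=\sigma/R$. Put $\omega=1$ for the general problem and $\omega=\theta$ for COMP. For a given $\nu$, let $s$ attain the minimum in $F=F(\nu,(1-\gamma)\omega)$.

Suppose $R$ is below the stated value. Then for some $\nu$ we have $\tau F>1/\omega$, and in the general problem also $\tau h(\ee^{-\nu})>\sigma$. In case (F1), Lemma \ref{repair} applies with no repair. In case (F2), it applies with
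\[ \beta=\tau F>1/\omega,\qquad \alpha=(1-\gamma)\omega\tau F>1-\gamma . \]
It gives a repair of at most $k^\gamma$ tests; when $\gamma=0$, we have $\alpha>1$ and use the single test. For $\theta\ge1/2$, the condition for DD is just $\beta>1$.

Suppose $R$ is above the stated value. Extra Bernoulli tests can only help, so we may assume $T\simeq\tau kL$. Passing to a subsequence, we may assume that the design has a parameter $\nu\in[0,\infty]$. If $h(\ee^{-\nu})<R$, Lemma \ref{typlem} applies. Otherwise $\nu\in(0,\infty)$ and $\tau F<1/\omega$. This gives $\tau b(s)<1/\omega$ and $\tau a(s)<1-\gamma$. By Lemma \ref{shortlem}, COMP is wrong whp when $\omega=\theta$. By the same lemma and ($*$), every algorithm is wrong whp when $\omega=1$.
\end{IEEEproof}

\section{Corollaries and open questions}\label{cors}

\begin{corollary}
For each $\theta\in(0,1)$, we have $C(\theta,\gamma)\to C_{\mathrm{opt}}(\theta)$ as $\gamma\to1$. If $\theta<\ln2/(1+\ln2)\approx0.409$, then $C(\theta,\gamma)=1$ for some $\gamma<1$.
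\end{corollary}

\begin{IEEEproof}
We always have $F\le(\ln2)^2$ and $h\le1$. At $\nu=\ln2$, we have $h(\ee^{-\nu})=1$ and $F(\nu,1-\gamma)\to(\ln2)^2$. The condition on $\theta$ says that $\sigma(\ln2)^2>1$.
\end{IEEEproof}

More generally, Bernoulli tests with $\nu=\ln2$ are never wasted to first order. For this $\nu$, part 3 of Theorem \ref{main} has $\tau+D=\max\{\sigma,(\ln2)^{-2}\}$. So a design that is too short can be completed to one of asymptotically optimal length.

To locate the point at which repairs begin to help, we need a little calculus.

\begin{lemma}\label{flat}
Let $\nu_0\in[\ln2,1]$ and $1-g(\nu_0)\le\lambda\le1$. Then $F(\nu,\lambda)\le\nu_0\ee^{-\nu_0}$ for all $\nu\le\nu_0$. If $\nu_0=1$, this holds for all $\nu>0$.
\end{lemma}

\begin{IEEEproof}
Write $c=\nu_0\ee^{-\nu_0}$. For $\nu\le\nu_0$, take
\[ s(\nu)=\min\Big\{1,\frac{c\,g(\nu_0)}{\nu\Lambda(\nu)}\Big\}, \]
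so that $s(\nu_0)=1-\ee^{-\nu_0}$. We claim that $\nu\phi(s(\nu))$ is largest at $\nu=\nu_0$, where it equals $c(1-g(\nu_0))$. Given the claim, both terms in \eqref{F} are at most $c$ at $s=s(\nu)$, as required.

For $\nu\le\ln2$, we have $s(\nu)\ge s(\ln2)$, so $\nu\phi(s(\nu))$ is at most its value at $\ln2$. On $[\ln2,\nu_0]$, we have $s=s(\nu)\le s(\nu_0)<1$, and \eqref{psi} gives
\[ \frac{\mathrm d}{\mathrm d\nu}\big(\nu\phi(s)\big)
 =s\ln\frac1s\left(\frac{1-s}{s\ln(1/s)}-\frac\nu{g(\nu)}\right). \]
The first term in the bracket decreases in $s$, so it is at least its value $1/g(\nu_0)$ at $s(\nu_0)$. The second term increases in $\nu$, so it is at most $\nu_0/g(\nu_0)\le1/g(\nu_0)$. The derivative is therefore nonnegative, which proves the claim.

If $\nu_0=1$ and $\nu\ge1$, take $s=q$. Then $b(q)=\nu\ee^{-\nu}\le c$. Also
\[ a(q)=\sum_{j\ge2}\frac{\nu\ee^{-j\nu}}{j(j-1)} \]
decreases for $\nu\ge1$, so $a(q)\le c(1-g(1))\le c\lambda$.
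\end{IEEEproof}

For $\theta>1/3$, the maximum in \eqref{bern} is attained at a point $\nu_\theta\in(\ln2,1]$, and $C(\theta)=\sigma\nu_\theta\ee^{-\nu_\theta}$. If $\nu_\theta<1$, the two terms in \eqref{bern} are equal there. We have $\nu_\theta=1$ when $\sigma\le\ee\,h(\ee^{-1})$, and in particular for $\theta\ge0.359$.

\begin{corollary}
Let $\theta\in(1/3,1)$ and $\gamma\in[0,1)$. Then $C(\theta,\gamma)>C(\theta)$ if and only if $\gamma>g(\nu_\theta)$. This critical value always exceeds $\ln2$, and for $\theta\ge0.359$ it equals
\[ g(1)=(\ee-1)\ln\frac{\ee}{\ee-1}\approx0.788 . \]
\end{corollary}

\begin{IEEEproof}
Suppose $\gamma\le g(\nu_\theta)$. By Lemma \ref{flat}, $\sigma F(\nu,1-\gamma)\le C(\theta)$ for $\nu\le\nu_\theta$, and for all $\nu$ if $\nu_\theta=1$. If $\nu_\theta<1$ and $\nu>\nu_\theta$, then instead $h(\ee^{-\nu})<C(\theta)$.

Suppose $\gamma>g(\nu_\theta)$. By (F2), $\sigma F(\nu_\theta,1-\gamma)>C(\theta)$, while $h(\ee^{-\nu_\theta})\ge C(\theta)$. Decreasing $\nu$ slightly preserves the first inequality and makes the second strict.
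\end{IEEEproof}

Without a repair, the best rate of COMP on a Bernoulli design is $(1-\theta)/(\ee\ln2)\approx0.531(1-\theta)$ \cite{chan,ald}.

\begin{corollary}
Appending one test to a Bernoulli design strictly increases the best rate of COMP if and only if $0<\theta<1-g(1)\approx0.212$. As $\theta\to0$, the rate with one appended test tends to $\ln2\approx0.693$.
\end{corollary}

\begin{IEEEproof}
Put $\gamma=0$ in \eqref{comp}. By Lemma \ref{flat} and (F2) at $\nu=1$, we have $\max_\nu F(\nu,\theta)>1/\ee$ exactly when $\theta<1-g(1)$. This maximum tends to $(\ln2)^2$ as $\theta\to0$.
\end{IEEEproof}

The test in question pools all the light items. It is negative whp, and so clears all of them at once.

\begin{corollary}
In the setting of Theorem \ref{main}, suppose $\tau\nu\ee^{-\nu}<1$ and $\delta\in(0,1)$. A repair that is independent of $\X$ fails if it has at most
\[ (1-\delta)\frac{1-\tau\nu\ee^{-\nu}}{(\ln2)^2}\,k\ln k \]
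tests.
\end{corollary}

\begin{IEEEproof}
Let $\rho=1-\tau\nu\ee^{-\nu}$, $\beta=(1-\delta)\rho$ and $\epsilon=\delta\rho/2$. Apply Lemma \ref{longlem} to the appended tests alone. Whp we obtain a set $\J_1$ of defectives and a set $\J_0$ of nondefectives, each of size $\lfloor k^{1-\beta-\epsilon}\rfloor=o(k)$, that are masked in the appended tests. These sets can be chosen independently of $\X$.

Reveal the columns of $\K\setminus\J_1$ in $\X$. Whp they miss $(\ee^{-\nu}+o(1))T$ tests. Each item of $\J_0\cup\J_1$ independently avoids all those tests with probability $k^{\rho-1-o(1)}$, and is then masked in the whole design. So whp at least $k^{\epsilon-o(1)}$ items of each kind are masked, and ($*$) applies.
\end{IEEEproof}

Two questions remain. Part 2 of Theorem \ref{main} gives the size of the shortest repair only up to a factor $k^{o(1)}$, and its exact order is open. Also, with noisy tests, Chen and Scarlett \cite{cs} have found exact thresholds for both Bernoulli and near-constant designs. It would be interesting to know the cost of a repair in that setting, where masking is no longer the only way to lose an item.

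\end{document}
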